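# Empirical Risk Minimization Is $L_q$-Stable Without Empirical Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual proofs that empirical risk minimization (ERM) is stable at rate $1/N$ rely on curvature of the *empirical* risk. Quantile, absolute and hinge losses have no such curvature. We ask whether curvature of the *population* risk is enough. For convex $G$-Lipschitz losses in dimension $d$ with a $\mu$-strongly convex population risk, we prove that every ERM has $L_q$-stability $O(G^2(d+q)/(\mu N))$. The bound needs no smoothness or regularization, has no logarithmic factor, holds in every norm, and is optimal in $N$ and $q$. In Euclidean space we also determine when stability begins. Up to logarithmic factors, $\sqrt d$ samples are necessary and sufficient, whereas general convex problems require order $d$. As an application, we remove restricted strong convexity of the empirical risk from the support-wise stability analysis of $L_0$-ERM.

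## 1 Introduction

A stability analysis has two parts. One shows that an algorithm reacts little to a change in its sample, and the other converts this into a generalization bound. The second part is now well understood for uniform stability (Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026). Yuan & Li (2023) extended near-optimal bounds to the distribution-dependent $L_q$-stability of Celisse & Guedj (2016).

The first part has made less use of the distribution. In the application of Yuan & Li, ERM on a fixed support is $L_q$-stable because the empirical risk is assumed to be strongly convex outside a rare event. For a piecewise linear loss this assumption fails on every sample, although the population risk is often strongly convex. This suggests the following question.

> *Does curvature of the population risk alone make ERM $L_q$-stable at rate $1/N$?*

Consistency does not answer it, since ERM typically fluctuates on the much larger scale $N^{-1/2}$. One must show that the minimizer does not settle in one of the unusually flat regions that its own sample creates. We prove that it rarely does.

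**Notation.** The sample $S=(Z_1,\dots,Z_N)$ is i.i.d. with law $P$ on a standard Borel space. The sample $S^{(i)}$ has $Z_i$ replaced by an independent copy $Z_i'$. We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only universal constants. The midpoint gap of a convex function $f$ is
$$J_f(w,w')=f(w)+f(w')-2f\big(\tfrac{w+w'}2\big)\ge0,$$
and $J_z$ denotes the gap of $\ell(\cdot;z)$.

### 1.1 Setup and Prior Results

Let $R(w)=\mathbb E\ell(w;Z)$ and $R_S(w)=\frac1N\sum_i\ell(w;Z_i)$. Fix any norm on $\mathbb R^d$.

**Assumption 1.** The domain $\mathcal W\subset\mathbb R^d$ is compact and convex. The loss is jointly Borel and integrable, and each $\ell(\cdot;z)$ is convex and $G$-Lipschitz.

**Assumption 2.** The population risk is $\mu$-strongly convex, in the sense that $J_R(w,w')\ge\frac\mu4\|w-w'\|^2$ on $\mathcal W$.

A *$\Delta$-inexact ERM* is a measurable rule $A$ with $R_S(A(S))\le\min_{\mathcal W}R_S+\Delta$. An *ERM* has $\Delta=0$ and may break ties arbitrarily. Following Yuan & Li, the $L_q$-argument-stability of $A$ is
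$$\gamma_q(A)=\max_i\big\|\,\|A(S)-A(S^{(i)})\|\,\big\|_q .$$
The $L_q$-stability of the loss is then at most $G\gamma_q(A)$, even at test points that depend on the sample.

If every loss is $\mu$-strongly convex, ERM has uniform stability $4G^2/(\mu N)$ (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). Yuan & Li (2023, Lemma 1) require $R_S$ to be $\mu_k$-strongly convex on $k$-sparse directions with probability $1-\delta_N$. For a domain of radius $D$, they obtain $L_q$-stability
$$\frac1N\Big(\frac{4G^2}{\mu_k}+2GD\Big)+\frac{2GD\,q\log N}{\log(1/\delta_N)}\tag{1}$$
on a fixed support.

We know of no stated $1/N$ stability bound under Assumptions 1 and 2 alone. The closest technique is that of Carmon et al. (2024), who cover the domain and use the nonnegativity of Bregman divergences. Applied to midpoint gaps, it gives
$$\gamma_q\lesssim \frac{G(d\log N+q)}{\mu N}.\tag{2}$$
Uniform control of the gaps cannot avoid this logarithm. For the median of uniform data, the largest spacing within statistical error of the population median already has order $\log N/N$.

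### 1.2 Our Contribution

- Theorems 1 and 2 remove the logarithm from (2). The result holds simultaneously for all adversarial replacements of any number of observations.
- Theorem 3 gives a Euclidean bound that is informative once $N\gg\sqrt{d\log d}$, while (2) is vacuous for $N\le d$.
- Theorem 4 gives lower bounds. The term $q/N$ is necessary, a unique ERM can be unstable up to $N\asymp\sqrt{d/\log d}$, and Theorem 1 is sharp in $d$ under its own hypothesis.
- Section 3 replaces (1) by a bound without $\mu_k$ or $\delta_N$, and treats sparse quantile regression.

One gap remains. Under Assumption 2 and for $N\ge d$, we place the optimal power of $d$ in front of $1/N$ between $3/5$ and $1$, but do not determine it.

## 2 Stability from Population Curvature

### 2.1 A Diameter Bound for Near-Minimizers

For $m\ge0$, define
$$K_m(S)=\Big\{w\in\mathcal W:\ R_S(v)\ge R_S(w)-\tfrac{mG}{N}\|v-w\|\ \text{ for all }v\in\mathcal W\Big\}.$$
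Thus $K_0(S)$ is the set of empirical minimizers. If $S$ and $S'$ differ in at most $j$ positions, then $R_S-R_{S'}$ is $2jG/N$-Lipschitz, so
$$K_m(S')\subseteq K_{m+2j}(S).\tag{3}$$
Our main result bounds the size of these sets. It is proved in Appendix B.1.

**Theorem 1.** *Let Assumption 1 hold. Suppose that for some $\mu>0$, $r_0\ge0$ and integer $s\ge1$,*
$$\mathbb E\min\Big\{J_Z(w,w'),\ \frac Gs\|w-w'\|\Big\}\ge\frac\mu4\|w-w'\|^2\quad\text{whenever }\|w-w'\|>r_0.\tag{4}$$
*Then, with probability at least $1-\delta$, for all $m\ge0$,*
$$\operatorname{diam}K_m(S)\le\max\Big\{r_0,\ \frac{192G}{\mu N}\Big(m+\frac{24d\log(es)+2\log(1/\delta)}{s}\Big)\Big\}.$$

**Remark 1.** Since $J_z(w,w')\le G\|w-w'\|$, Assumption 2 is exactly the case $s=1$, $r_0=0$. A positive $r_0$ allows the risk to be flat on short segments. A large $s$ says that the curvature comes from many small contributions.

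**Remark 2.** If $K_m(S)$ contains a long segment, then $S$ lacks observations whose losses bend on that segment. Inserting $j$ such observations multiplies the probability by at least $3^j$. By (3), the modified sample still determines the approximate location of the segment. The proof therefore counts only nearby segments, which is why $\log N$ disappears.

### 2.2 Stability Bounds for ERM

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $A$ be a $\Delta$-inexact ERM. With probability at least $1-\delta$, for all $j\ge1$ and all $S'$ differing from $S$ in at most $j$ positions,*
$$\|A(S)-A(S')\|\lesssim\frac{G\,(j+d+\log(1/\delta))}{\mu N}+\sqrt{\frac\Delta\mu}.$$
*In particular, every ERM satisfies $\gamma_q(A)\lesssim G(d+q)/(\mu N)$ for all $q\ge1$.*

The proof is in Appendix B.2.

**Remark 3.** ERM therefore meets the sub-exponential stability condition of Yuan & Li (2023, Eq. (7)), with coefficient $O(G^2d/(\mu N))$. It need not have any vanishing uniform stability, as the median shows.

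### 2.3 Stability with Fewer Samples than Dimensions

Without population curvature, ERM can fail on samples of size proportional to $d$ (Feldman, 2016; Burla & Livni, 2026). The next result, proved in Appendix B.3, shows that Assumption 2 lowers this threshold.

**Theorem 3.** *Let Assumptions 1 and 2 hold for the Euclidean norm, let $N\ge2$, and let $w^*$ minimize $R$. For $t\ge1$ put $\Lambda=t+\log N$. With probability at least $1-5e^{-t}$, every empirical minimizer $\hat w$ satisfies*
$$\|\hat w-w^*\|\lesssim\frac G\mu\bigg[\Big(\frac{d\Lambda}{N^2}\Big)^{1/3}+\Big(\frac\Lambda N\Big)^{1/2}\bigg].$$
*The same bound, with $\Lambda=q+\log N$, holds for $\gamma_q(A)$ for every ERM $A$.*

### 2.4 Lower Bounds

**Theorem 4.** *There are constants $c>0$ and $d_0$ such that each statement below holds for some Euclidean problem satisfying Assumption 1. In (a)–(c) the problem also satisfies Assumption 2.*

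*(a) For $d=1$ and any $N,q\ge1$, some ERM has $\gamma_q\ge c\frac G\mu\min\{1,q/N\}$.*

*(b) For $d\ge d_0$ and $N\le cd/\log d$, the empirical minimizer is always unique, and*
$$\gamma_1\ge c\frac G\mu\min\Big\{1,\frac{\sqrt{d/\log d}}N\Big\}.$$

*(c) For $N\ge d\ge d_0$, some ERM has $\gamma_1\ge c\frac{G}{\mu N}(d^3/\log d)^{1/5}$.*

*(d) For $N\ge d\ge d_0$, condition (4) holds with $s=1$ and some $r_0>0$, and with probability at least $1/2$,*
$$\operatorname{diam}K_0(S)\ge\max\{2r_0,\ cGd/(\mu N)\}.$$

The proof is in Appendix B.4.

**Remark 4.** Fix $q$ and a small $\varepsilon>0$. By Theorems 3 and 4(b), the sample size beyond which every ERM has $\gamma_q\le\varepsilon G/\mu$ lies between constant multiples of $\sqrt{d/\log d}$ and $\sqrt{d\log d}$. This might suggest a general rate of $\sqrt d/N$, but part (c) rules that out.

## 3 Application to $L_0$-ERM

Use the Euclidean norm and suppose $0\in\mathcal W$. For $I\subseteq[d]$ with $|I|=k$, let $w_{S|I}$ minimize $R_S$ over $\mathcal W_I=\{w\in\mathcal W:\operatorname{supp}(w)\subseteq I\}$. The inexact $L_0$-ERM oracle of Yuan & Li returns one of these restricted minimizers. Put
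$$V(S)=\max_{|I|=k}\ \sup_{S'}\|w_{S|I}-w_{S'|I}\|,$$
where $S'$ differs from $S$ in one position.

**Corollary 1.** *(a) Suppose Assumptions 1 and 2 hold on each $\mathcal W_I$. Then each $w_{S|I}$ has $L_q$-stability $O(G^2(k+q)/(\mu N))$, and*
$$\|V(S)\|_q\lesssim\frac{G\,(k\log(ed/k)+q)}{\mu N}.$$

*(b) Consider linear quantile regression with $\|X\|_\infty\le1$ and $\mathcal W=\{\|w\|_1\le B\}$. Suppose the conditional density of $Y$ given $X$ is at least $f_0>0$ on $[-B,B]$. Suppose also that all $k$-sparse unit vectors $v$ satisfy $\mathbb E\langle X,v\rangle^2\ge\lambda>0$ and $\mathbb E\langle X,v\rangle^4\le T^2\lambda/2$, where $T\ge1$. Then*
$$\|V(S)\|_q\lesssim\frac{T\,(k\log(ed)+q)}{f_0\lambda N}.$$

The proof is in Appendix C.

**Remark 5.** In (b) the empirical risk is piecewise linear, so (1) does not apply. When (1) does apply, it can be smaller than (a), because it has no explicit factor $k$. Theorem 4 shows that a power of $k$ is unavoidable without empirical curvature. Like (1), the corollary compares estimators on the same support.

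## 4 Conclusion

Population strong convexity makes ERM $L_q$-stable at rate $1/N$ for arbitrary convex Lipschitz losses. In Euclidean space, stability begins at about $\sqrt d$ observations. The optimal power of $d$ for large $N$, which lies in $[3/5,1]$, remains open.

## References

R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.

A. Caponnetto, A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *JMLR*, 2006.

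D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

A. Celisse, B. Guedj. Stability revisited: new generalisation bounds for the leave-one-out. arXiv:1608.06412, 2016.

A. Chakraborty, Y. Luo, R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.

V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

A. Gonen, S. Shalev-Shwartz. Fast rates for empirical risk minimization of strict saddle problems. *COLT*, 2017.

T. Nguyen-Cung, B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

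W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.*, 1992.

A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

R. T. Rockafellar, R. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 1982.

S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X.-T. Yuan, P. Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *ICLR*, 2023.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Preliminaries

We use the following standard facts.

- **Sudakov's inequality** (Vershynin, 2018, §7.4). If $\zeta$ is standard Gaussian, an $\eta$-separated subset of a Euclidean set $T$ has log-cardinality at most $C\eta^{-2}(\mathbb E\sup_{w\in T}\langle\zeta,w\rangle)^2$.
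- **Online gradient descent** (Zinkevich, 2003). For $n$ convex $L$-Lipschitz functions on a closed convex set of Euclidean diameter at most $r$, its iterates depend only on earlier functions and have regret at most $Lr\sqrt n$.
- **Random sign matrices.** Let $\xi_1,\dots,\xi_M$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. If $1\le n\le M$ and $D\ge Cn\log(eM/n)$, then with probability at least $3/4$, all $n$-sparse $a$ satisfy $\|\sum_j a_j\xi_j\|^2\ge\frac12\|a\|^2$ (Baraniuk et al., 2008).

For a set $\mathcal A$ of samples, let $\mathcal A^{+j}$ consist of all samples that differ from a member of $\mathcal A$ in at most $j$ positions. The sets of this form used below are analytic, hence measurable after completion.

**Lemma 1 (Insertion).** *Let $E$ be a measurable set of observations and $j\ge1$ an integer. Suppose every $S\in\mathcal A$ satisfies $\#\{i:Z_i\in E\}+j\le NP(E)/3$. Then $\mathbb P(\mathcal A)\le3^{-j}\mathbb P(\mathcal A^{+j})$.*

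*Proof.* Let $\mathcal B=\mathcal A^{+h}$ with $0\le h<j$. Exchanging $Z_i$ and $Z_i'$ gives
$$NP(E)\,\mathbb P(\mathcal B)=\sum_i\mathbb P(S^{(i)}\in\mathcal B,\ Z_i\in E)\le\mathbb E\big[1_{\mathcal B^{+1}}(S)\,\#\{i:Z_i\in E\}\big].$$
On $\mathcal B^{+1}$ the count is at most $NP(E)/3$. Hence $\mathbb P(\mathcal B^{+1})\ge3\mathbb P(\mathcal B)$, and we iterate. □

The lower bounds use a quadratic that is lowered at selected points. Bars denote averages over the indicated set.

**Lemma 2 (Lowered quadratics).** *Let $M=12\kappa n$ for positive integers $\kappa,n$. Let $\mathcal Y$ be a family of multisets of size $n$ in $[M]$, each with a Euclidean point $p_y$ and a level $\epsilon_y$. Suppose $\|\bar p_A\|^2\le2\bar\epsilon_A$ for every $A\subseteq\mathcal Y$ of size $\kappa$. Define*
$$\Omega_j(\theta)=\max\Big\{\tfrac12\|\theta\|^2,\ \max_{y\ni j}\big(\langle\theta,p_y\rangle-\epsilon_y\big)\Big\},\qquad\phi_j(w)=\max_{\|\theta\|\le2}\{\langle\theta,w\rangle-\Omega_j(\theta)\}.$$
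*Then $\phi_j$ is convex and $2$-Lipschitz, $\phi_j\le\frac12\|\cdot\|^2$, and $\phi_j(p_y)\le\epsilon_y$ for $y\ni j$. For each $\|w\|\le2$, we have $\phi_j(w)=\frac12\|w\|^2$ for at least $11/12$ of the indices $j$.*

*Proof.* Only the last claim needs an argument. Call $y$ active if $\langle w,p_y\rangle-\epsilon_y>\frac12\|w\|^2$. Averaging over a set $A$ of $\kappa$ active elements would give $\frac12\|\bar p_A\|^2>\bar\epsilon_A$. So fewer than $\kappa$ elements are active, and together they contain at most $M/12$ indices. For every other $j$, take $\theta=w$. □

**Lemma 3 (Codes).** *Let $(u_y)_{y\in\mathcal Y}$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. Give the $\kappa$-element subsets of $\mathcal Y$ weights $t_A$ with $\sum_Ae^{-t_A}\le1$. With probability at least $1-e^{-D/2}$, all of them satisfy $\|\bar u_A\|^2\le\frac4\kappa(1+t_A/D)$.*

*Proof.* A normalized Rademacher sum $X$ has $\mathbb Ee^{X^2/4}\le\sqrt2$. Hence $\mathbb E\exp(D\kappa\|\bar u_A\|^2/4)\le2^{D/2}$. Apply Markov's inequality and sum over $A$. □

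## B Proofs for Section 2

### B.1 Proof of Theorem 1

Rescale the norm and the loss so that $G=\mu N=1$, and put $L=96$. A *scale* is a number $m=2^i/s$ with $i\ge0$ an integer. Call it *bad* if $\operatorname{diam}K_m(S)>\max\{r_0,Lm\}$. Only finitely many scales are bad, because $\mathcal W$ is bounded. Let $\mathcal E_m$ be the event that $m$ is the largest bad scale.

On $\mathcal E_m$, the scale $2m$ is not bad although $\operatorname{diam}K_{2m}(S)>r_0$. Therefore $r_0<2Lm$. Rounding up to a scale larger than $m$ gives
$$\operatorname{diam}K_{m'}(S)\le2Lm'\qquad\text{for all real }m'\ge m.\tag{5}$$

*Step 1: a set of observations is underrepresented.* On $\mathcal E_m$, choose $w,w'\in K_m(S)$ whose distance $\rho$ satisfies $\max\{r_0,Lm\}<\rho\le2Lm$. Comparing each with their midpoint gives
$$\sum_iJ_{Z_i}(w,w')\le m\rho.\tag{6}$$
For $l\ge1$, set
$$a_l=\frac{2Lm}{s2^l},\qquad E_l=\{z:J_z(w,w')>a_l\},\qquad n_l=\#\{i:Z_i\in E_l\},\qquad j_l=slm.$$
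Each $j_l$ is a positive integer. Summing a geometric series shows that
$$\min\{J_z(w,w'),\rho/s\}\le\sum_la_l1_{E_l}(z)\le2J_z(w,w').$$
By (4) and (6),
$$\sum_la_lNP(E_l)\ge\frac{\rho^2}4>24m\rho,\qquad\sum_la_ln_{l+1}\le4m\rho,\qquad\sum_la_lj_l=4Lm^2<4m\rho.$$
Consequently $n_{l+1}+j_l\le NP(E_l)/3$ for some $l$.

*Step 2: discretization.* For each $l$, fix in advance a maximal $(a_l/16)$-separated set $\mathcal N_l\subseteq\mathcal W$. For $v,v'\in\mathcal N_l$, put
$$E(l,v,v')=\{z:J_z(v,v')>3a_l/4\}.$$
If $v,v'$ are within $a_l/16$ of $w,w'$ respectively, then $|J_z(v,v')-J_z(w,w')|\le a_l/4$. Hence $E_l\subseteq E(l,v,v')\subseteq E_{l+1}$.

It follows that $\mathcal E_m$ is covered by the events $\mathcal A(l,v,v')$ on which three conditions hold:

- $S\in\mathcal E_m$;
- both $v$ and $v'$ are within $a_l/16$ of $K_m(S)$;
- $\#\{i:Z_i\in E(l,v,v')\}+j_l\le NP(E(l,v,v'))/3$.

The set $E(l,v,v')$ is deterministic, so Lemma 1 gives
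$$\mathbb P\big(\mathcal A(l,v,v')\big)\le3^{-j_l}\,\mathbb P\big(\mathcal A(l,v,v')^{+j_l}\big).\tag{7}$$

*Step 3: the enlarged events overlap little.* Fix $l$ and a sample $S^+$ that lies in one of the enlarged events, with witness $S_0\in\mathcal E_m$. If $S^+$ also lies in $\mathcal A(l,v,v')^{+j_l}$, with witness $S$, then $S$ and $S_0$ differ in at most $2j_l$ positions. By (3),
$$K_m(S)\subseteq K_{m+4j_l}(S_0).$$
By (5), the set on the right has diameter at most $10Lslm$. All possible $v,v'$ therefore lie in one ball of radius $10Lslm+a_l/16$. Comparing volumes, this ball contains at most
$$(3+160s^2l2^l)^d\le s^{2d}e^{6ld}$$
points of $\mathcal N_l$. So $S^+$ belongs to at most $s^{4d}e^{12ld}$ enlarged events.

*Step 4: summation.* Sum (7) over $v,v'$ and $l$. When $sm\ge24d\log(es)$,
$$\mathbb P(\mathcal E_m)\le\sum_{l\ge1}\exp(-slm+12ld+4d\log s)\le\sum_{l\ge1}e^{-slm/2}\le2e^{-sm/2}.$$
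Let $m_0=(24d\log(es)+2\log(1/\delta))/s$. The probability of a bad scale at least $m_0$ is at most $4e^{-sm_0/2}\le\delta$. Outside that event, round $\max\{m,m_0\}$ up to a scale. This gives $\operatorname{diam}K_m(S)\le\max\{r_0,2L(m+m_0)\}$ for every $m\ge0$. □

### B.2 Proof of Theorem 2

For $\Delta=0$, both outputs lie in $K_{2j}(S)$ by (3), and Theorem 1 applies.

For $\Delta>0$, take $m=N\sqrt{\mu\Delta}/G$. Let $v$ minimize $R_S+\frac{mG}N\|\cdot-A(S)\|$ over $\mathcal W$. The triangle inequality gives $v\in K_m(S)$. Comparing $v$ with $A(S)$ gives $\|v-A(S)\|\le\sqrt{\Delta/\mu}$. The corresponding point for $S'$ lies in $K_{m+2j}(S)$, so Theorem 1 applies again. Integrating the tail gives the moment bound. □

### B.3 Proof of Theorem 3

Normalize so that $G=\mu=1$ and $w^*=0$, and put $f_z=\ell(\cdot;z)-\ell(0;z)$. Then $\mathbb Ef_Z(w)\ge\frac12\|w\|^2$, which forces $\|w\|\le2$ on $\mathcal W$. Split the sample into two parts of size at least $N/3$. Let $F_1,F_2$ be the sums of the $f_{Z_i}$ over the two parts, and define
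$$\Psi_a(g)=\max_{w\in\mathcal W}\{\langle g,w\rangle-F_a(w)\},\qquad a=1,2.$$

*Step 1: a dimension-free bound on $\Psi_a$.* Fix $g$, and list the functions in one part as $f_1,\dots,f_n$. Put $\lambda_i=(n+1-i)/2$ and
$$\Phi_i=\max_{w\in\mathcal W}\Big\{\langle g,w\rangle-\sum_{h\le i}f_h(w)-\frac{\lambda_i}2\|w\|^2\Big\}.$$
Let $w_i$ maximize the same expression with $f_i$ omitted. It depends only on $f_1,\dots,f_{i-1}$. Strong concavity and the Lipschitz property give
$$\Phi_i\le\Phi_{i-1}+\tfrac14\|w_i\|^2-f_i(w_i)+\frac1{2\lambda_i}.$$
Also $\Phi_0\le\|g\|^2/n$ and $\Psi_a(g)\le\Phi_n+1$. For fixed $w$, Hoeffding's lemma gives $\mathbb E\exp(\frac18\|w\|^2-\frac12f_Z(w))\le1$. Hence
$$\mathbb E\exp\Big(\tfrac12\big[\Psi_a(g)-\|g\|^2/n-\log n-2\big]\Big)\le1.\tag{8}$$
In particular, $\Psi_1(0),\Psi_2(0)\le4\Lambda$ except with probability $2e^{-t}$.

*Step 2: the first part leaves few candidates.* Take $g=\sigma\zeta$, where $\zeta$ is standard Gaussian, $\sigma^2=n\Lambda/d$, and $n$ is the size of the first part. By (8) and Jensen's inequality, $\mathbb E_\zeta\Psi_1(\sigma\zeta)\le5\Lambda$ except with probability $e^{-t}$. In that case $T=\{w\in\mathcal W:F_1(w)\le4\Lambda\}$ satisfies
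$$\mathbb E_\zeta\sup_{w\in T}\langle\zeta,w\rangle\le9\sqrt{d\Lambda/n}.$$
Let $r$ be a large constant times the bracket in the theorem. We may assume $r\le2$. By Sudakov's inequality, $T\cap\{\|w\|=r\}$ is covered by $\exp(Cd\Lambda/(Nr^2))$ balls of radius $r/2$ with centers of norm $r$. These balls depend only on the first part.

*Step 3: the second part excludes every candidate.* Extend the losses to convex $1$-Lipschitz functions on $\mathbb R^d$. The subdifferential of their expectation consists of expectations of measurable subgradient selections (Rockafellar & Wets, 1982). Since $0$ is optimal, there is a selection $g_z\in\partial f_z(0)$ with $\langle\mathbb Eg_Z,w\rangle\ge0$ on $\mathcal W$. The functions
$$b_z(w)=f_z(w)-\langle g_z-\mathbb Eg_Z,w\rangle$$
are convex and $3$-Lipschitz, and vanish at $0$. On $\mathcal W$ they are nonnegative, with mean at least $\frac12\|w\|^2$.

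Let $n$ now be the size of the second part. Then $F_2=\sum_i b_{Z_i}+\langle\xi,\cdot\rangle$, where $\xi=\sum_i(g_{Z_i}-\mathbb Eg_Z)$. McDiarmid's inequality gives $\|\xi\|\le3\sqrt{Nt}$ except with probability $e^{-t}$.

Let $Q$ be the intersection of $\mathcal W$ with one covering ball. Run online gradient descent on $Q$ with the losses $b_{Z_i}$. Each incurred loss lies in $[0,9r/2]$ and has conditional mean at least $r^2/8$. By the multiplicative Chernoff bound, their sum is at least $nr^2/16$ except with probability $e^{-nr/288}$. The regret bound then gives
$$\min_QF_2\ge\frac{nr^2}{16}-3r\sqrt n-\frac92r\sqrt{Nt}>4\Lambda.$$
By the choice of $r$, this holds for all the balls except with probability
$$\exp\Big(\frac{Cd\Lambda}{Nr^2}-\frac{nr}{288}\Big)\le e^{-t}.$$

Suppose $\|\hat w\|\ge r$. By convexity, $w=r\hat w/\|\hat w\|$ has $F_1(w)+F_2(w)\le0$. Thus $F_1(w)\le\Psi_2(0)\le4\Lambda$ and $F_2(w)\le\Psi_1(0)\le4\Lambda$. The first inequality places $w$ in a covering ball, and the second is then impossible. The bound on $\gamma_q$ follows by integration and the triangle inequality. □

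### B.4 Proof of Theorem 4

In (a) and (c), the origin always minimizes $R_S$. Attach an independent fair bit to each observation. Let the ERM return $0$ when the bits have even parity, and a minimizer of largest norm otherwise. If $K_0(S)$ contains a point of norm at least $r$ with probability $p$, then $\gamma_q\ge r(p/4)^{1/q}$.

**(a)** On $[-1,1]$, let the loss be $w^2/2$ with probability $\mu=\min\{1/2,q/N\}$, and zero otherwise. Here $G=1$. All sampled losses vanish with probability $(1-\mu)^N\ge e^{-2q}$, so $\gamma_q\ge e^{-2}/4$.

**(b)** Let $D=\lfloor d/2\rfloor$, $\kappa=D$, $n=N$ and $M=12DN$. Let $\mathcal Y$ contain all multisets of size $N$ in $[M]$. Write $h(y,y')$ for the number of replacements needed to turn $y$ into $y'$.

By the fact on sign matrices, there are unit vectors $\xi_j\in\mathbb R^D$ whose averages $x_y=\frac1N\sum_{j\in y}\xi_j$ satisfy
$$\|x_y-x_{y'}\|^2\ge h(y,y')/N^2.$$
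For $|A|=\kappa$, put
$$h_A=\min_{y_0\in A}\frac1\kappa\sum_{y\in A}h(y,y_0)\ge\frac12,\qquad t_A=(N+3\kappa h_A)\log M.$$
There are at most $M^N$ choices of $y_0$, and at most $M^{2h}$ multisets at distance $h$ from it. Hence $\sum_Ae^{-t_A}\le(\sum_{h\ge1}M^{-h})^{\kappa-1}\le1$. Lemma 3 gives unit vectors $u_y$ with
$$\|\bar u_A\|^2\le28h_A\log M/D.$$
We may also require $\|u_y-u_{y'}\|\ge1$ for all $y\ne y'$, since this fails with probability at most $M^{2N}e^{-D/8}$.

Set
$$r^2=\min\Big\{1,\frac D{112N^2\log M}\Big\},\quad\eta=\frac1{16N^2},\quad p_y=(ru_y,x_y),\quad\epsilon_y=\tfrac12\|x_y\|^2-\eta.$$
Then
$$r^2\|\bar u_A\|^2+2\eta\le\frac{h_A}{2N^2}\le\frac1\kappa\sum_{y\in A}\|x_y\|^2-\|\bar x_A\|^2,$$
which is the hypothesis of Lemma 2.

On the ball of radius $2$, take $\ell(w;j)=\phi_j(w)-\langle(0,\xi_j),w\rangle$ with $j$ uniform on $[M]$. Here $G=3$. With probability at least $3/4$, $\phi_j$ equals $\frac12\|\cdot\|^2$ at two given points and at their midpoint. Gaps are always nonnegative, so Assumption 2 holds with $\mu=3/4$.

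Let $y$ be the sampled multiset and $\theta=(0,x_y)$. For every $y'$,
$$\langle\theta,p_{y'}\rangle-\epsilon_{y'}=\tfrac12\|\theta\|^2+\eta-\tfrac12\|x_y-x_{y'}\|^2.$$
For $j\in y$, the function $\Omega_j$ therefore equals $\langle\cdot,p_y\rangle-\epsilon_y$ near $\theta$. Since $\|\theta\|<2$, there is $\tau>0$ with
$$\phi_j(w)\ge\epsilon_y+\langle\theta,w-p_y\rangle+\tau\|w-p_y\|,$$
and equality holds at $p_y$. Averaging over the sample shows that $p_y$ is the unique minimizer of $R_S$. A replacement changes $y$ with probability $1-1/M$, and then moves the minimizer by at least $r$.

**A construction for (c) and (d).** Given $1\le n\le D$, take $\kappa=\lceil D/n\rceil$ and let $\mathcal Y$ contain the $n$-subsets of $[12\kappa n]$. Then $|\mathcal Y|\le(12e\kappa)^n$. Apply Lemma 3 with $t_A=\kappa\log|\mathcal Y|$. Lemma 2 then applies with $p_y=u_y$ and the common level
$$\epsilon=\frac2\kappa+\frac{2n\log(12e\kappa)}D\asymp\frac nD\log\frac{eD}n.$$
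Put $f_j=(\phi_j-\epsilon)_+$ and $f=(\frac12\|\cdot\|^2-\epsilon)_+$. Any $n$ of the nonnegative functions $f_j$ vanish at the origin and at a common unit vector $u_y$. As in (b), for uniform $j$,
$$\mathbb E_jJ_{f_j}\ge\tfrac34J_f\quad\text{on the unit ball}.\tag{9}$$

**(d)** Take $D=d$ and $n\asymp d$ small enough that $\epsilon\le1/64$. For $\|w-w'\|>r_0=1/2$,
$$J_f(w,w')\ge\tfrac14\|w-w'\|^2-2\epsilon\ge\tfrac18\|w-w'\|^2.$$
On the unit ball, let the loss be a uniform $f_j$ with probability $n/(2N)$, and zero otherwise. By (9), condition (4) holds with $G=2$, $s=1$ and $\mu=3n/(16N)$. With probability at least $1/2$, at most $n$ of the $f_j$ are sampled. In that case $\operatorname{diam}K_0(S)\ge1$.

**(c)** Take $D=\lfloor d/2\rfloor$ and put $\rho=n\sqrt{2\epsilon}$. Choose $n\asymp(d^3/\log d)^{1/5}$ small enough that $\rho n\le D$. The domain is
$$\mathcal W=\{(v,x)\in\mathbb R^D\times\mathbb R^D:\ \|v\|\le n,\ \|x\|\le\sqrt D\}.$$
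Let $H_a(v)$ equal $\frac12\|v\|^2$ for $\|v\|\le a$, and $a\|v\|-a^2/2$ otherwise. For a small constant $c_1$, the loss is

- $nf_j(v/n)$ with probability $n/(8N)$;
- $\big(H_\rho(v)/D+\langle\xi,x\rangle\big)_++H_4(\langle\xi',x\rangle)$ with probability $c_1D/N$;
- zero otherwise.

Here $j$ is uniform, and $\xi,\xi'$ are independent and uniform on $\{\pm D^{-1/2}\}^D$. These losses are convex, nonnegative and $6$-Lipschitz, and they vanish at the origin.

We first verify Assumption 2. Put $U(v)=\frac12(\|v\|^2-\rho^2)_+$. By (9), the first type contributes at least $\frac3{32}J_U$ to $NJ_R$. For $a\ge0$,
$$(a+b)_++(a-b)_+=a+\max\{a,|b|\}.$$
By the symmetry of $\xi$, the positive-part term therefore contributes at least $\frac{c_1}2J_{H_\rho}$. The function $U+H_\rho-\frac12\|\cdot\|^2=\rho(\|\cdot\|-\rho)_+$ is convex, so these two contributions give constant curvature in $v$.

For the last term, the Cauchy–Schwarz and Chebyshev inequalities give, for any direction $e$ and $\|x\|\le\sqrt D$,
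$$\mathbb E\big[\langle\xi',e\rangle^2\,1\{|\langle\xi',x\rangle|<4\}\big]\ge\Big(1-\frac{\sqrt3}4\Big)\frac{\|e\|^2}D.$$
This gives $NR$ constant curvature in $x$. Thus Assumption 2 holds with $\mu=c/N$.

With probability at least $1/2$, three events hold together. At most $n$ observations have the first type. At most $8c_1D$ have the second type. The matrix whose rows are the sampled $\xi_i,\xi_i'$ has full row rank and least singular value at least $1/2$.

On these events, choose $v=nu_y$ so that all sampled losses of the first type vanish. Then $H_\rho(v)/D\le\rho n/D\le1$. The equations $\langle\xi_i,x\rangle=-1$ and $\langle\xi_i',x\rangle=0$ have a solution with $\|x\|\le2\sqrt{8c_1D}\le\sqrt D$. Every sampled loss vanishes at $(v,x)$, so $\gamma_1\ge n/8$. □

## C Proofs for Section 3

For (a), apply Theorem 2 on $\mathcal W_I$, which has dimension at most $k$. For the bound on $V(S)$, use failure probability $\delta/\binom dk$ for each support and integrate the tail.

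For (b), the loss is $G$-Lipschitz on $\mathcal W_I$ with $G=\sqrt k$. Put $v=w-w'$. The conditional mean of the quantile loss has the conditional density as its second derivative. Therefore
$$J_Z(w,w')\le|\langle X,v\rangle|,\qquad\mathbb E[J_Z(w,w')\mid X]\ge\tfrac{f_0}4\langle X,v\rangle^2.$$
Restricting to the event $|\langle X,v\rangle|\le T\|v\|$ and using the fourth-moment bound gives
$$\mathbb E\min\{J_Z(w,w'),T\|v\|\}\ge\tfrac{f_0\lambda}8\|v\|^2.$$
So (4) holds with $\mu=f_0\lambda/2$, $r_0=0$ and $s=\max\{1,\lfloor\sqrt k/T\rfloor\}$. Here $G/s\le2T$ and $s\le\sqrt k$. Apply Theorem 1 with $m=2$ and the same union bound. □

## D Other Related Work

**Stability of ERM.** Charles & Papailiopoulos (2018) derive stability from growth conditions on the empirical risk. Gonen & Shalev-Shwartz (2017) transfer population curvature to the sample under smoothness assumptions. Caponnetto & Rakhlin (2006) prove asymptotic stability over Donsker classes. Bahadur representations for convex M-estimators (Niemiro, 1992) also compare neighboring minimizers. For the absolute loss, their remainder has order $N^{-3/4}$ up to logarithms. Chakraborty et al. (2026) study the accuracy attainable under a stability constraint, whereas we ask how stable unmodified ERM is.

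**Sources of the methods.** The exchange in Lemma 1 is the double counting behind the sampling lemma of Gärtner & Welzl (2001). Logarithm-free bounds for random convex programs (Campi & Garatti, 2008) use a small set of constraints that determines the solution. A sum of losses has no such set in general, and the overlap bound in Appendix B.1 takes its place.

Theorem 3 uses the linear-plus-nonnegative decomposition of Carmon et al. (2024) and the passage from regret inequalities to tail bounds (Rakhlin & Sridharan, 2017). The use of large codes in lower bounds for ERM is due to Feldman (2016). Encoding the sample in a linear term to force a unique bad minimizer follows Burla & Livni (2026). Lemma 2 makes both devices compatible with a strongly convex population risk.
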